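# On the order to which the pseudomoments of conversion gain are moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample photon transfer estimator $G=\bar P/\hat P$ of conversion gain has no moments, and Hendrickson, Haefner and Preece describe it by regularized pseudomoments instead. We ask how many of these are the moments of some probability distribution. We assume Gaussian pixel noise, fixed illumination and optimal sample sizes, and let the target relative uncertainty $\mathsf{acv}_0$ tend to zero. The pseudomoments of $\hat P^{-1}$ are then the moments of a distribution up to order $(\kappa_1+o(1))/\mathsf{acv}_0^2$ and no further. The constant $\kappa_1$ has a variational formula and decreases to $\frac16\sqrt{2\sqrt3-3}=0.1135\ldots$ in the low-illumination limit. The same constant governs $G$ in the limit of large dark noise at a fixed dark-to-total variance ratio. Individual pseudomoments approximate truncated moments up to a second, larger threshold, just beyond which some even pseudomoments are negative. Finally, for gain maps with exponentially many independent identical pixels, at any rate below an explicit limit, we find the order up to which sample moments follow the pseudomoments. This order is not monotone in the number of pixels.

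## 1. Introduction

The photon transfer method calibrates an image sensor from the mean and variance of its output. Its central parameter is the conversion gain $g$, the number of electrons per digital number. When dark noise matters, $g$ is estimated by $G=\bar P/\hat P$, where $\bar P$ is the difference between an illuminated and a dark sample mean, and $\hat P$ is the difference between the sample variances.

The density of $\hat P$ is positive at zero, so $G$ has no moments. Hendrickson, Haefner and Preece [1] therefore assign it *pseudomoments* by discarding the divergent parts of the moment integrals. They express the uncertainty and bias of the measurement in these terms. Their explanation for the agreement with data is that values of $\hat P$ near zero are never observed, and they expect the agreement to persist at higher orders.

This explanation suggests that the pseudomoments are the ordinary moments of a slightly altered distribution. Regularization does not preserve positivity, however, so they need not be the moments of any distribution. Up to what order are they?

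We show that there is a sharp threshold, proportional to $\mathsf{acv}_0^{-2}$ as $\mathsf{acv}_0\to0$ under the optimal design of [1]. Below it, an exponentially small change to the law of $\hat P$ turns all the pseudomoments into moments at once. Above it, no change does. The threshold lies well below the order at which an individual pseudomoment first fails to approximate a truncated moment.

Section 2 sets up the model, and Section 3 reviews pseudomoments and gives an exact recurrence for them. Section 4 presents the two thresholds. Section 5 applies the analysis to per-pixel gain maps. Section 6 concludes, and proofs are collected in Section 7.

## 2. Sensor noise model

A pixel supplies $n_1$ illuminated observations from $\mathcal N(\mu_D+\mu_P,\sigma_D^2+\sigma_P^2)$ and $n_2$ dark observations from $\mathcal N(\mu_D,\sigma_D^2)$, all independent. The gain is $g=\mu_P/\sigma_P^2$, and the dark noise in electrons is $\sigma_{\mathscr D}=g\sigma_D$. The ratio $\zeta=\sigma_D^2/(\sigma_D^2+\sigma_P^2)$ tends to one as the light is dimmed.

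The two sample variances are gamma variables with shapes $\alpha_i=(n_i-1)/2$ and rates $\beta_1=\alpha_1/(\sigma_D^2+\sigma_P^2)$, $\beta_2=\alpha_2/\sigma_D^2$. Their difference $\hat P$ is independent of the normal variable $\bar P$. The optimal sample sizes of [1, Lemma 4] are
$$
n_1^{\rm opt}=\frac{2(1+\zeta)}{\mathsf{acv}_0^2(1-\zeta)^2}+1,\qquad
n_2^{\rm opt}=\frac{2\zeta(1+\zeta)}{\mathsf{acv}_0^2(1-\zeta)^2}+1. \tag{1}
$$

**Table 1. Symbols used in the analysis.**

| symbol | formula | symbol | formula |
|---|---|---|---|
| $\lambda$ | $\mathsf{acv}_0^{-2}$ | $d$ | $(1-\zeta)/(1+\zeta)$ |
| $V$ | $\hat P/\sigma_P^2$ | $W$ | $\bar P/\mu_P$ |
| $\alpha$ | $\alpha_1+\alpha_2$ | $c_i$ | $\lambda/(\beta_i\sigma_P^2)$ |
| $\gamma_1,\gamma_2$ | $(1\pm d)/(2d^2)$ | $a$ | $\zeta/((1+\zeta)\sigma_{\mathscr D}^2)$ |

In this notation $G=gW/V$, $\mathsf EV=\mathsf EW=1$, and
$$
\Phi(s):=\mathsf Ee^{-\lambda sV}=(1+c_1s)^{-\alpha_1}(1-c_2s)^{-\alpha_2}.
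$$

**Standing assumptions.** In all asymptotic statements, $\zeta\in(0,1)$ and $\sigma_{\mathscr D}>0$ are fixed, $\lambda\to\infty$, and $n_i/n_i^{\rm opt}\to1$. Rounding of (1) is thus allowed. It follows that $c_i\to d$, $\alpha_i/\lambda\to\gamma_i$ and $a_\lambda:=\lambda\,\mathsf{Var}W\to a$.

The results also cover the *normal approximation* of [1], in which $V\sim\mathcal N(1,1/\lambda)$ and $\Phi(s)=e^{\lambda(s^2/2-s)}$. For that model we set $d=0$ and $\alpha=\infty$.

## 3. Review of pseudomoment theory

### 3.1 Definition

For $1\le k<\alpha$, the pseudomoments of [1] are given by
$$
m_k=\frac1{(k-1)!}\,\partial_\omega^{k-1}\ \mathrm{PV}\!\!\int\frac{f_V(x)}{x-\omega}\,dx\,\bigg|_{\omega=0},\qquad
\mathsf E_{\mathcal P}\hat P^{-k}=\frac{m_k}{\sigma_P^{2k}},\qquad
\mathsf E_{\mathcal P}G^k=g^kw_km_k,
$$
where $f_V$ is the density of $V$ and $w_k=\mathsf EW^k>0$. We put $m_0=1$. For a polynomial $h(y)=\sum h_ky^k$ we write $L(h)=\sum h_km_k$.

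### 3.2 Historical developments

Principal values of first negative moments were studied by Quenouille [2] and Peng [3]. Hendrickson [4] evaluated $m_1$ for the gamma-difference law in hypergeometric terms. The higher orders were introduced in [1] and evaluated there under the normal approximation.

Forrester [5] obtained a Stein identity for the gamma-difference law and a recurrence for its positive moments. Lemma 1 carries his recurrence to negative orders, using a version of the Laplace transform formula of Cressie et al. [6].

Combining moment identities with positivity is the idea behind the matrix bootstrap of Lin [7] and of Kazakov and Zheng [8]. Our first threshold is the mass at which a local equilibrium measure spills out of its potential well. That mechanism is familiar from unstable matrix models [9], and we use the standard construction of such measures [10]. To our knowledge, the moment problem for the pseudomoments has not been considered before.

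### 3.3 Further developments

Define
$$
A(t)=c_1c_2\,t\Big(\frac{\alpha-1}{\lambda}-t\Big),\qquad B(t)=1-(c_1-c_2)t,
$$
with $A(t)=t$ and $B(t)=1$ in the normal approximation. Under the standing assumptions, $A(t)\to t(1-d^2t)$ and $B(t)\to1$ coefficientwise.

**Lemma 1.** *For any sample sizes and $1\le k<\alpha$,*
$$
m_k=\frac{\lambda^k}{(k-1)!}\operatorname{Re}\int_0^{i\infty}s^{k-1}\Phi(s)\,ds. \tag{2}
$$
*For $1\le k<\alpha-1$,*
$$
m_{k-1}-B(k/\lambda)\,m_k+A(k/\lambda)\,m_{k+1}=0. \tag{3}
$$

Together with [4], this evaluates all these pseudomoments without a normal approximation. In particular it gives the exact pseudo coefficient of variation of $G$, which was left open in [1].

It also shows that positivity can fail early. In the normal approximation with $\lambda=18$ one finds
$$
(m_1,m_2,m_3,m_4)\approx(1.069626,\ 1.253271,\ 1.652806,\ 2.397209).
$$
These numbers look ordinary, but they give a kurtosis of about $0.17$. Every distribution has kurtosis at least one.

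## 4. Critical orders of the pseudomoments

**Definition 1 (Representable order).** $K(\hat P^{-1})$ is the largest $K<\alpha$ for which some real random variable has $k$th moment $\mathsf E_{\mathcal P}\hat P^{-k}$ for every $k\le K$. The order $K(G)$ is defined in the same way.

### 4.1 The two constants

For $y>0$ put
$$
\tau(y)=\frac{2(y-1)}{y\big(y+\sqrt{y^2-4d^2(y-1)}\big)},\qquad I(y)=\int_1^y\frac{\tau(u)}u\,du .
$$
The function $\tau$ is the smaller root of
$$
\tau(1-d^2\tau)=(y-1)/y^2. \tag{4}
$$
It increases on $(0,2]$ and then decreases to zero. Define
$$
\kappa_1=\max_{0<p<q}\ \frac1\pi\int_p^q\frac{\tau(u)}{u}\sqrt{\frac{u-p}{q-u}}\,du,
\qquad
\kappa_2=\tau(2)=\frac1{2(1+\sqrt{1-d^2})}. \tag{5}
$$
In the exact model, $\kappa_2=(1+\zeta)/(2(1+\sqrt\zeta)^2)$.

**Proposition 1.** *The maximum in (5) is attained, and $0<\kappa_1<\kappa_2<1/2$. Both constants increase with $d$. Their values at $d=0$, which are also their limits as $\zeta\to1^-$, are*
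$$
\kappa_1=\tfrac16\sqrt{2\sqrt3-3},\qquad \kappa_2=\tfrac14 .
$$

### 4.2 Statistical analysis of $\hat P^{-1}$

Our main result identifies the representable order.

**Theorem 1.** *Under the standing assumptions,*
$$
\mathsf{acv}_0^2\,K(\hat P^{-1})\to\kappa_1 .
$$
*More precisely, fix $\kappa>0$.*

*(i) If $\kappa<\kappa_1$, there are $x_0\in(0,1)$ and $c>0$ with the following property. For all large $\lambda$, some probability density of the form*
$$
f(x)=(1+\psi(x))f_V(x)\mathbf 1_{\{|x|>x_0\}},\qquad |\psi|\le e^{-c\lambda},
$$
*satisfies $\int x^{-k}f(x)\,dx=m_k$ for every $0\le k\le\kappa\lambda$.*

*(ii) If $\kappa>\kappa_1$, then for all large $\lambda$ there is a polynomial $h$ of degree at most $\kappa\lambda$, positive on $\mathbb R\setminus\{0\}$, with $L(h)=0$.*

Taken one at a time, the pseudomoments remain meaningful for longer. We write $\mathsf E[\,\cdot\,;D]$ for an expectation restricted to the event $D$.

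**Theorem 2.** *Under the standing assumptions, fix $\kappa>0$.*

*(i) If $\kappa<\kappa_2$, there is $c>0$ such that, for large $\lambda$ and uniformly in $k\le\kappa\lambda$,*
$$
m_k=\big(1+\mathcal O(e^{-c\lambda})\big)\,\mathsf E\big[V^{-k};\,|V|>\tfrac12\big]>0 .
$$

*(ii) If $\kappa>\kappa_2$, then for all large $\lambda$ there is an even $k\le\kappa\lambda$ with $m_k<0$.*

Between the two thresholds, each pseudomoment agrees with a truncated moment to exponentially small relative error, yet no distribution has them all.

At low orders, the recurrence gives the following expansions.

**Corollary 1.** *With the unrounded sample sizes (1), as $\mathsf{acv}_0\to0$,*
$$
\begin{aligned}
\mathsf{ARB}_{\mathcal P}\hat P^{-1}&:=|m_1-1|=\mathsf{acv}_0^2+(3-2d^2)\,\mathsf{acv}_0^4+\mathcal O(\mathsf{acv}_0^6),\\
\mathsf{ACV}_{\mathcal P}\hat P^{-1}&:=\sqrt{m_2/m_1^2-1}=\mathsf{acv}_0+(3-2d^2)\,\mathsf{acv}_0^3+\mathcal O(\mathsf{acv}_0^5).
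\end{aligned}
$$

Theorem 2 of [1] has $3$ in place of $3-2d^2$. That value belongs to the normal approximation used in its proof. The correction comes from the skewness of $\hat P$.

### 4.3 Statistical analysis of $G$

By independence, Theorem 2 holds with $m_k$ and $V^{-k}$ replaced by $\mathsf E_{\mathcal P}G^k$ and $G^k$. Likewise, Theorem 1 gives the threshold for representing $\mathsf E_{\mathcal P}G^k$ as the moments of $\bar P$ times an independent factor. When arbitrary distributions are allowed, we have the following.

**Theorem 3.** *Under the standing assumptions,*
$$
\kappa_1\le\liminf\mathsf{acv}_0^2K(G)\le\limsup\mathsf{acv}_0^2K(G)\le\kappa_2 .
$$
*With $\zeta$ fixed, the upper limit tends to $\kappa_1$ as $\sigma_{\mathscr D}\to\infty$.*

## 5. Application: per-pixel conversion gain maps

Model the gain map of a uniform sensor by independent copies $G_1,\dots,G_M$ of $G$. Fix a tolerance $\varepsilon\in(0,1)$. Let $K_M$ be the largest $K<\alpha$ such that
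$$
\Big|\frac1M\sum_{i=1}^MG_i^k-\mathsf E_{\mathcal P}G^k\Big|\le\varepsilon\,|\mathsf E_{\mathcal P}G^k|\qquad\text{for all }k\le K .
$$
For $z\ge1$ put
$$
I_G(z)=\min_{1\le y\le z}\Big[I(y)+\frac{(z/y-1)^2}{2a}\Big].
$$
This function increases strictly from $0$ to $r_\infty=I(\infty)<\infty$. In the normal approximation $r_\infty=1/2$.

**Theorem 4.** *Under the standing assumptions, suppose $\lambda^{-1}\log M\to r\in(0,r_\infty)$, and let $I_G(z_r)=r$. Then, in probability,*
$$
\mathsf{acv}_0^2K_M\to\kappa_{\rm map}(r):=\sup_{1\le z<z_r}\frac{r-I_G(z)}{\log(z_r/z)} .
$$
*The function $\kappa_{\rm map}$ increases from $0$ to $\kappa_2$ on an initial interval, and tends to $0$ as $r\to r_\infty$.*

A small map misses the rare values that carry a high moment. A very large map contains the values near the singularity that the regularization discards. The first effect is known for ordinary moments, through the random energy model [11] and the work of Angeletti, Bertin and Abry [12], and our proof uses their truncation method. The second effect arises because the moments of $G$ diverge.

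## 6. Conclusions

Under Gaussian noise and optimal sampling, the pseudomoments of $\hat P^{-1}$ are jointly the moments of a distribution up to order about $\kappa_1/\mathsf{acv}_0^2$. They individually approximate truncated moments up to order about $\kappa_2/\mathsf{acv}_0^2$. For $\mathsf{acv}_0=0.05$ in the normal approximation, these leading terms are about $45$ and $100$, well above the orders used in [1].

The thresholds are asymptotic, and we give no error bound at a particular $\mathsf{acv}_0$. For fixed $\sigma_{\mathscr D}$, Theorem 3 only brackets $K(G)$, and its exact constant remains open.

## 7. Proofs

### Proof of Lemma 1

For $\operatorname{Im}\omega>0$, Fubini's theorem gives
$$
\mathsf E(V-\omega)^{-1}=\lambda\int_0^{i\infty}e^{\lambda s\omega}\Phi(s)\,ds .
$$
As $\omega$ approaches the real axis, the real part tends to the principal value integral. Since $\Phi(s)=\mathcal O(|s|^{-\alpha})$, we may differentiate $k-1$ times in real $\omega$, which gives (2).

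Since $\mathsf EV=1$, we have $\alpha_1c_1-\alpha_2c_2=\lambda$, and hence
$$
(1+c_1s)(1-c_2s)\Phi'(s)=-(\lambda-\alpha c_1c_2s)\Phi(s).
$$
Multiply by $s^{k-1}$ and integrate. Integration by parts gives $\operatorname{Re}\int_0^{i\infty}s^j\Phi'\,ds=-j!\,\lambda^{-j}m_j$ for $0\le j<\alpha$, and (3) follows. In the normal case use $\Phi'=-\lambda(1-s)\Phi$. ∎

### Preliminaries

The limit $\Lambda=\lim\lambda^{-1}\log\Phi$ is
$$
\Lambda(s)=-\gamma_1\log(1+ds)-\gamma_2\log(1-ds),
$$
or $s^2/2-s$ if $d=0$. Put $J(y)=y\tau(y)$, so that $I'(y)=J(y)/y^2$. By (4), $J$ inverts the function
$$
s\mapsto-\frac1{\Lambda'(s)}=d^2(1+s)+\frac{1-d^2}{1-s},\qquad -1/d<s<1 .
$$
This function is increasing and strictly convex. Hence $J$ is increasing, strictly concave and less than one.

By the Gärtner–Ellis theorem [13], $V$ satisfies a large deviation principle with speed $\lambda$. Its rate $I_V(x)=\sup_s(-sx-\Lambda(s))$ is finite and strictly convex, and
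$$
I_V(1/y)=-J(y)/y-\Lambda(J(y))=I(y),\qquad y>0. \tag{6}
$$

For a compactly supported positive measure $\rho$, write
$$
U(y)=\int\log|y-u|\,d\rho(u),\qquad \mathcal C(y)=\int\frac{d\rho(u)}{y-u},\qquad S(y)=y^2\mathcal C(y).
$$

**Lemma 2.** *The maximum $\kappa_1$ is attained and lies in $(0,\kappa_2)$. Moreover, there are measures of the following two kinds. Each has a bounded density on some $[p,q]$ with $0<p<1<q$, and has $\mathcal C$ continuous on the closed upper half-plane.*

*(i) A measure of mass $\kappa_1$ for which $t_\rho(y):=yU'(y)$ satisfies $\tau(y)\le t_\rho(y)\le\kappa_2$ for $y>0$, and $0\le t_\rho(y)\le\kappa_2$ for $y\le0$.*

*(ii) For each $\kappa\in(0,\kappa_1)$, a measure with mass in $(\kappa,\kappa_1]$ for which $U-I$ equals a constant $\ell$ on $[p,q]$ and, at some $y_0>q$,*
$$
U(y_0)-I(y_0)<\ell,\qquad S(y_0)=J(y_0),\qquad S'(y_0)\ge J'(y_0).
$$

### Proof of Lemma 2

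Write
$$
\langle F\rangle=\frac1\pi\int_p^q\frac{F(u)\,du}{\sqrt{(u-p)(q-u)}},\qquad F[y,u]=\frac{F(y)-F(u)}{y-u}.
$$
The quantity maximized in (5) is $T(p,q)=\langle(u-p)I'\rangle$. It is negative for $q\le1$, so assume $q>1$.

The substitution $u=p+(q-p)\sin^2\theta$ and an integration by parts give $\partial_p\langle F\rangle=\frac12\langle F[p,u]\rangle$, and similarly for $q$. With $Q(y)=\langle I'[y,u]\rangle$, this yields
$$
\partial_pT=-\tfrac12\langle I'\rangle,\qquad \partial_qT=\tfrac12\big((q-p)Q(q)+\langle I'\rangle\big). \tag{7}
$$

The substitution $x=1/u$ shows that $\sqrt{pq}\,\langle I'\rangle$ is the arcsine mean of the concave function $xJ(1/x)$ over $[1/q,1/p]$. This mean is concave in $1/p$, is positive for $p\ge1$, and tends to $-\infty$ as $p\to0$. It therefore has exactly one zero $p(q)\in(0,1)$. The zero is simple, so $p(q)$ is smooth, and by (7) it maximizes $T(\cdot,q)$.

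From now on take $p=p(q)$. Then
$$
\mathcal K(q):=T(p,q)=\langle\tau\rangle=\langle(u-1)I'\rangle\in(0,\kappa_2),\qquad \mathcal K'(q)=\tfrac12(q-p)Q(q).
$$
Since $\tau\le0$ on $(0,1]$ and $\tau(u)\le\min(1,1/u)$, we have $\mathcal K(q)\to0$ both as $q\to1$ and as $q\to\infty$. Thus the maximum $\kappa_1$ is attained and lies in $(0,\kappa_2)$.

The identity $y^2I'[y,u]=J[y,u]-(y+u)I'(u)$ gives
$$
y^2Q(y)=\langle J[y,u]\rangle-\mathcal K(q).
$$
By concavity of $J$, this decreases strictly on $(0,\infty)$, with limit $-\mathcal K(q)$. If $Q(q)\ge0$, then $Q$ has a single zero $y_0\ge q$, and is positive before it and negative after it.

Assume $Q(q)\ge0$, and let $R(y)=\sqrt{(y-p)(y-q)}$, with $R(y)\sim y$ at infinity. The function $R(y)\langle I'(u)/(y-u)\rangle$ is holomorphic off $[p,q]$ and is asymptotic to $\mathcal K(q)/y$. Since $\langle1/(y-u)\rangle=1/R(y)$, it equals $I'-RQ$ near the positive axis. By the jump formula, it is the transform $\mathcal C$ of the positive measure
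$$
d\rho=\pi^{-1}Q(u)\sqrt{(u-p)(q-u)}\,du,
$$
whose mass is $\mathcal K(q)$. Consequently
$$
U'=I'\ \text{ on }[p,q],\qquad U'=I'-RQ\ \text{ on }(0,p)\cup(q,\infty). \tag{8}
$$

For (i), choose $q$ to maximize $\mathcal K$, so that $y_0=q$. Then $RQ<0$ on $(0,p)$ and on $(q,\infty)$, and (8) gives $t_\rho\ge\tau$. Moreover, $t_\rho$ lies in $[0,\kappa_1]$ for $y\le0$, is negative on $(0,p)$, equals $\tau$ on $[p,q]$, and decreases on $[q,\infty)$. This gives the remaining bounds.

For (ii), the mean value theorem supplies $q$ with $\mathcal K(q)>\kappa$ and $\mathcal K'(q)>0$. Then $y_0>q$, and $U-I$ decreases strictly on $[q,y_0]$. Finally, $S-J=-y^2RQ$ changes sign from negative to positive at $y_0$. ∎

### Proof of Proposition 1

The inequalities follow from Lemma 2 and (5). Monotonicity holds because $\tau(y)$ increases with $d$.

For $d=0$ we have $I'=u^{-2}-u^{-3}$. Put $b=\sqrt{pq}$ and $\xi=(p+q)/(2b)>1$. Then
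$$
\langle u^{-1}\rangle=\frac1b,\qquad\langle u^{-2}\rangle=\frac{\xi}{b^2},\qquad\langle u^{-3}\rangle=\frac{3\xi^2-1}{2b^3}.
$$
The condition $\langle I'\rangle=0$ reads $b=(3\xi^2-1)/(2\xi)$, and gives
$$
\mathcal K=\frac{2\xi(\xi^2-1)}{(3\xi^2-1)^2}.
$$
The maximum occurs where $(3\xi^2-1)^2=12\xi^2(\xi^2-1)$, that is, at $\xi^2=1+2/\sqrt3$. Its value is $1/(6\xi)=\frac16\sqrt{2\sqrt3-3}$.

For the limit, indicate $d$ by a subscript. If $d\le1/2$, then $\mathcal K_0\le\mathcal K_d\le\mathcal K_{1/2}$ and $p_{1/2}(q)\le p_d(q)<1$. The maximizing pairs therefore stay in a compact subset of $\{0<p<q\}$, on which $T_d\to T_0$ uniformly. ∎

The next lemma bounds the difference between regularization and truncation. It applies to a whole polynomial, so cancellation between its coefficients is retained.

**Lemma 3.** *Let $y_0>1$, and let $\rho$ have mass $\kappa\in(0,1)$ and compact support in $[0,y_0)$. Suppose $S(y_0)=J(y_0)$ and $S'(y_0)\ge J'(y_0)$. Then*
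$$
\big|L(h)-\mathsf E[h(1/V);\,|V|>1/y_0]\big|\le e^{\lambda(U(y_0)-I(y_0))+o(\lambda)},
$$
*uniformly over real polynomials $h$ with $|h(y)|\le e^{\lambda U(y)}$ for all complex $|y|\ge y_0$.*

### Proof of Lemma 3

Put $x_0=1/y_0$ and $s_0=J(y_0)\in(0,1)$. The hypothesis forces $\deg h\le\kappa\lambda$, which is less than $\alpha$ for large $\lambda$.

*Step 1: inverting $S$.* This step adapts the subordination argument for free convolution with a semicircle [14]. We have
$$
S(y)=\kappa y+\int u\,d\rho+\int\frac{u^2\,d\rho}{y-u},
$$
so $S'\ge S'(y_0)>0$ on $[y_0,\infty)$.

For $\operatorname{Im}s>0$, the map $y\mapsto y+(s-S(y))/\kappa$ has imaginary part at least $\operatorname{Im}s/\kappa$ on the upper half-plane. It sends $\{\operatorname{Im}y>\operatorname{Im}s/(2\kappa)\}$ into a compact subset of itself. By the Schwarz–Pick lemma it has a unique fixed point, which is attracting. Thus $S(y)=s$ has a unique solution $y(s)$ in the upper half-plane, and $y(s)$ is holomorphic.

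By uniqueness, $y(s)$ agrees with the local inverses of $S$ near $[y_0,\infty)$ and near infinity. Taking imaginary parts in $S(y)=s$ gives
$$
\int\frac{u^2\,d\rho}{|y(s)-u|^2}\le\kappa, \tag{9}
$$
and this extends by continuity to real $s\ge s_0$.

The function $1/y(s)$ maps the upper half-plane to the lower one and is asymptotic to $\kappa/s$. It continues analytically, with real boundary values, across $[s_0,\infty)$ and near infinity. Nevanlinna's representation therefore gives
$$
\frac1{y(s)}=\int\frac{d\nu(t)}{s-t},
$$
where $\nu\ge0$ has mass $\kappa$ and compact support in $(-\infty,s_0)$. In particular $|y(s)|\ge y_0$ when $\operatorname{Re}s\ge s_0$. Differentiation shows that
$$
\Psi(s):=U(y(s))+\operatorname{Re}\frac s{y(s)}=\int\log|s-t|\,d\nu(t)+\text{const}.
$$
By (6), $\Psi(s_0)+\Lambda(s_0)=U(y_0)-I(y_0)$.

*Step 2: a bound on circles.* Let $\operatorname{Re}s\ge s_0$, $\operatorname{Im}s\ge0$, $y=y(s)$ and $z=e^{i\theta}/y$. Then
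$$
U(1/z)+\operatorname{Re}(sz)-\Psi(s)=\int\log\Big|1-\frac{u(e^{i\theta}-1)}{y-u}\Big|\,d\rho+\operatorname{Re}\frac{s(e^{i\theta}-1)}y .
$$
Use $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ and $s/y=\kappa+\int u(y-u)^{-1}d\rho$. The right side is then at most
$$
(1-\cos\theta)\Big(\int\frac{u^2\,d\rho}{|y-u|^2}-\kappa\Big),
$$
which is nonpositive by (9). Hence
$$
|h(1/z)e^{\lambda sz}|\le e^{\lambda\Psi(s)}\qquad\text{on }|z|=1/|y(s)|. \tag{10}
$$

Define
$$
b(s)=\sum_{k\ge1}\frac{h_k\lambda^ks^{k-1}}{(k-1)!}=\frac\lambda{2\pi i}\oint h(1/z)e^{\lambda sz}\,dz .
$$
By (10), $|b(s)|\le\lambda e^{\lambda\Psi(s)}$ for these $s$.

If $d=0$, let $\Gamma$ be the upward vertical ray from $s_0$. If $d>0$, let $\Gamma$ be the upper semicircle from $s_0$ to $1/(d^2s_0)$, followed by the real ray to $+\infty$, with $\Phi$ continued from above. For large $\lambda$ the singularity $1/c_2$ lies strictly between the ends of the semicircle. By (2) and Cauchy's theorem,
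$$
L(h)=h_0+\int_0^{s_0}b\,\Phi\,ds+\operatorname{Re}\int_\Gamma b\,\Phi\,ds. \tag{11}
$$

*Step 3: the real segment.* The first two terms of (11) equal $\mathsf E\tilde h(V)$, where
$$
\tilde h(x)=h_0+\int_0^{s_0}b(s)e^{-\lambda sx}\,ds .
$$
A check on monomials shows that $e^{\lambda s_0z}\tilde h(z)$ is the regular part of the Laurent series of $h(1/z)e^{\lambda s_0z}$.

The principal part has at most $\lambda$ terms. By (10) and Cauchy's estimate, each is at most $e^{\lambda\Psi(s_0)}$ in modulus for $|z|\ge x_0$. The maximum principle then bounds the regular part by $(\lambda+1)e^{\lambda\Psi(s_0)}$ for $|z|\le x_0$. Therefore, for every real $x$,
$$
\big|\tilde h(x)-h(1/x)\mathbf 1_{\{|x|>x_0\}}\big|\le(\lambda+1)e^{\lambda\Psi(s_0)-\lambda s_0x}.
$$
At $x=V$ the right side has expectation $(\lambda+1)e^{\lambda\Psi(s_0)}\Phi(s_0)$, which is of the required size.

*Step 4: the contour.* We claim that
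$$
\Psi+\operatorname{Re}\Lambda\le\Psi(s_0)+\Lambda(s_0)\qquad\text{on }\Gamma. \tag{12}
$$
Put $\Delta=s-s_0$, and let $\tilde\nu$ be the image of $\nu$ under $t\mapsto1/(s_0-t)$. Then $\Psi(s)-\Psi(s_0)=\int\log|1+v\Delta|\,d\tilde\nu(v)$, and
$$
\int v\,d\tilde\nu=-\Lambda'(s_0),\qquad
\int v^2\,d\tilde\nu=\frac1{y_0^2S'(y_0)}\le\frac1{y_0^2J'(y_0)}=\Lambda''(s_0). \tag{13}
$$
If $d=0$, then along $\Gamma$ the function $\Psi$ increases by at most $|\Delta|^2/2$, while $\operatorname{Re}\Lambda$ decreases by exactly that amount.

If $d>0$, put $v_1=d/(1+ds_0)$ and $v_2=-d/(1-ds_0)$. Then
$$
\operatorname{Re}\Lambda(s)-\Lambda(s_0)=-\sum_i\gamma_i\log|1+v_i\Delta| ,
$$
and the right sides in (13) are $\sum\gamma_iv_i$ and $\sum\gamma_iv_i^2$. Add an atom at zero to $\tilde\nu$ so that its mass is $\gamma=\gamma_1+\gamma_2=d^{-2}>\kappa$.

On the semicircle, $|1+v_1\Delta|=|1+v_2\Delta|$. Jensen's inequality and (13) give
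$$
\int\log|1+v\Delta|\,d\tilde\nu\le\frac\gamma2\log\Big(\frac1\gamma\sum_i\gamma_i|1+v_i\Delta|^2\Big)=\sum_i\gamma_i\log|1+v_i\Delta| .
$$
On the real ray, $|1+v_2\Delta|\ge1+v_1\Delta$. The mean of $\tilde\nu/\gamma$ is at most $v_1$, so Jensen's inequality gives
$$
\int\log(1+v\Delta)\,d\tilde\nu\le\gamma\log(1+v_1\Delta)\le\sum_i\gamma_i\log|1+v_i\Delta| .
$$
This proves (12).

On bounded parts of $\Gamma$, $\lambda^{-1}\log|\Phi|$ converges uniformly to $\operatorname{Re}\Lambda$. Far along $\Gamma$ we have $\Psi+\lambda^{-1}\log|\Phi|\le C-(1-\kappa)\log|s|$, with $C$ independent of large $\lambda$. Together with (12), this bounds the last term of (11) as required. ∎

### Proof of Theorem 1

*(i)* Take $\rho$, $[p,q]$, $\ell$ and $y_0$ from Lemma 2(ii), and put $x_0=1/y_0$. For a real polynomial of degree at most $\kappa\lambda$, set $\|h\|=\max_{[p,q]}|h|e^{-\lambda I}$.

The function $\log|h|-\lambda U$ is subharmonic off $[p,q]$ and tends to $-\infty$ at infinity. The maximum principle gives $|h|\le\|h\|e^{\lambda(U-\ell)}$ on $\mathbb C$. By Lemma 3, the functional
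$$
\mathcal E(h)=L(h)-\mathsf E[h(1/V);\,|V|>x_0]
$$
satisfies $|\mathcal E(h)|\le e^{-2c\lambda}\|h\|$ for some $c>0$ and all large $\lambda$.

We next compare $\|h\|$ with an integral. The density $f_V$ is log-concave, hence unimodal. So $f_V(x)$ is at least the smaller of its averages over $[x-\eta,x]$ and $[x,x+\eta]$. The large deviation lower bound, followed by $\eta\to0$, gives $f_V(x)\ge e^{-\lambda I_V(x)-o(\lambda)}$. By unimodality and continuity of $I_V$, this holds uniformly on compact intervals.

Partition $[p,q]$ into finitely many intervals on which $I$ varies by at most $\delta$. On each of them, Markov's inequality for polynomials gives $\max|h|\le C\lambda^2\int|h|$. Since $\delta$ is arbitrary,
$$
\|h\|\le e^{o(\lambda)}\,\mathsf E\big[|h(1/V)|;\ p\le 1/V\le q\big].
$$
Thus $|\mathcal E(h)|\le e^{-c\lambda}\mathsf E[|h(1/V)|;\,|V|>x_0]$ for large $\lambda$.

By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is a real $\psi$ with $|\psi|\le e^{-c\lambda}$ such that $\mathcal E(h)=\mathsf E[h(1/V)\psi(V);\,|V|>x_0]$ for all these $h$. The resulting $f$ is nonnegative and has the required moments. Taking $h=1$ shows that its mass is one.

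*(ii)* Take $\rho$ from Lemma 2(i). Choose $\delta>0$ with $\kappa_1+3\delta<\kappa$ and $\kappa_2+3\delta<1/2$.

The transform $\mathcal C$ is continuous on the closed upper half-plane, and $\mathcal C(y)=\kappa_1/y+\mathcal O(y^{-2})$ at infinity. Hence $y\operatorname{Re}\mathcal C(y+i\eta)\to t_\rho(y)$ uniformly on $\mathbb R$ as $\eta\to0^+$. Fix a small $\eta$. The kernel below is Lipschitz in $u_j\in[p,q]$, uniformly in $y$, so we can replace $\rho$ by finitely many atoms of masses $\rho_j$ with $\sum\rho_j=\kappa_1$ and
$$
\sup_{y\in\mathbb R}\Big|\sum_j\rho_j\frac{y(y-u_j)}{(y-u_j)^2+\eta^2}-t_\rho(y)\Big|<\frac\delta2 .
$$
Define
$$
\phi(y)=y^{2\lfloor\delta\lambda\rfloor+1}\prod_j\big((y-u_j)^2+\eta^2\big)^{\lfloor\lambda\rho_j/2\rfloor},\qquad \vartheta=\frac y\lambda\frac{d}{dy},
$$
$$
h=y^{-1}\phi-B(\vartheta)\phi+yA(\vartheta)\phi. \tag{14}
$$
Since $\vartheta y^k=(k/\lambda)y^k$, the recurrence (3) gives $L(h)=0$. Also $\deg h\le\kappa\lambda$ for large $\lambda$.

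Put $t_\phi=\vartheta\phi/\phi$. For large $\lambda$ this function is uniformly bounded and satisfies $t_\rho+\delta\le t_\phi\le1/2$. Moreover $\vartheta^2\phi/\phi=t_\phi^2+\vartheta t_\phi=t_\phi^2+\mathcal O(1/\lambda)$, uniformly on $\mathbb R$. Therefore, uniformly in $y$,
$$
\frac{y\,h(y)}{\phi(y)}=\Pi(y,t_\phi(y))+o(1)(1+y^2),\qquad \Pi(y,t):=1-y+y^2t(1-d^2t).
$$
For $t\le1/2$ we have $\partial_t\Pi\ge(1-d^2)y^2$. By (4), $\Pi(y,\tau(y))=0$ for $y>0$. Lemma 2(i) thus gives $\Pi(y,t_\rho(y))\ge0$ on all of $\mathbb R$, and this continuous function equals one at zero. Hence
$$
\Pi(y,t_\phi)\ge\Pi(y,t_\rho)+(1-d^2)\delta y^2\ge2c(1+y^2)
$$
for some $c>0$. For large $\lambda$ we obtain
$$
h(y)\ge c(1+y^2)\,\phi(y)/y>0,\qquad y\ne0. \tag{15}
$$

A random variable with moments $m_k$ for all $k\le\kappa\lambda$ would have to vanish almost surely, because $L(h)=0$. Then $m_1=m_2=0$, which contradicts (3) at $k=1$. Parts (i) and (ii) now give the stated limit. ∎

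### Proof of Theorem 2

*(i)* Apply Lemma 3 with $y_0=2$, with $\rho$ an atom of mass $\kappa_2$ at zero, and with $h=2^{\kappa_2\lambda-k}y^k$. The hypotheses hold because $S(y)=\kappa_2y$ is tangent to $J$ at $2$. We get
$$
\big|m_k-\mathsf E[V^{-k};\,|V|>\tfrac12]\big|\le2^ke^{-\lambda I(2)+o(\lambda)} .
$$
The contribution of $V<-1/2$ obeys the same bound.

Choose $y_1\in(1,2)$ with $\tau>\kappa$ on $[y_1,2]$. Then
$$
\mathsf E[V^{-k};V>\tfrac12]\ge y_1^ke^{-\lambda I(y_1)-o(\lambda)} .
$$
Since $I(2)-I(y_1)>\kappa\log(2/y_1)$, this exceeds both error terms by an exponential factor, uniformly in $k\le\kappa\lambda$.

*(ii)* Choose $t\in(\kappa_2,\min(\kappa,1/2))$, so that $A_*=t(1-d^2t)>1/4$. Take even $k\sim t\lambda$. Two consecutive pseudomoments cannot both vanish, since (3) would then force $m_0=0$.

Divide the sequence $(m_{k+j})_{j\ge0}$ by $|m_k|+|m_{k+1}|$. Every sequence $\lambda\to\infty$ has a subsequence along which it converges termwise to a nonzero real solution of $e_{j-1}-e_j+A_*e_{j+1}=0$. Such a solution has the form
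$$
e_j=CA_*^{-j/2}\cos(j\omega+\omega_0),\qquad C>0,\quad0<\omega<\pi/2 .
$$
Because $0<2\omega<\pi$, it is negative at some even $j$. Hence $m_{k+j}<0$ eventually along the subsequence, and so the claim cannot fail along any sequence. ∎

### Proof of Corollary 1

Under (1), $c_1=c_2=d$ and $\alpha=\lambda/d^2$, so (3) becomes
$$
m_k=m_{k-1}+\frac k\lambda\Big(1-\frac{d^2(k+1)}\lambda\Big)m_{k+1}.
$$
Theorem 2(i) gives $m_k\to1$ for each fixed $k$. Repeated substitution gives $m_k=1+k(k+1)/(2\lambda)+\mathcal O(\lambda^{-2})$, and then
$$
m_1=1+\frac1\lambda+\frac{3-2d^2}{\lambda^2}+\mathcal O(\lambda^{-3}),\qquad
m_2=1+\frac3\lambda+\frac{15-8d^2}{\lambda^2}+\mathcal O(\lambda^{-3}).
$$
Both expansions follow. ∎

### Proof of Theorem 3

Multiplying a representing variable for $\hat P^{-1}$ by an independent copy of $\bar P$ shows that $K(G)\ge K(\hat P^{-1})$. The bound by $\kappa_2$ follows from Theorem 2(ii).

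For the last assertion, fix $\kappa>\kappa_1$ and take $\phi$ and $h$ from (14). Then $\deg\phi\le\lambda$. There is $C_0\ge1$, independent of $\lambda$ and $a$, with $|y/(y-u)|\le C_0$ for all real $y\neq0$ and all zeros $u$ of $\phi$. As a power series in $\xi$, each factor of
$$
\frac{\phi(ye^\xi)}{\phi(y)}=\prod_u\Big(1+\frac y{y-u}(e^\xi-1)\Big)
$$
is majorized coefficientwise by $e^{C_0\xi}$. Thus $|\vartheta^j\phi|\le C_0^j|\phi|$ on $\mathbb R$. For $F$ holomorphic on $|t|\le2C_0$, Cauchy's estimates give
$$
|F(\vartheta)\phi|\le2\max_{|t|\le2C_0}|F(t)|\;|\phi|\qquad\text{on }\mathbb R. \tag{16}
$$

The normal moments satisfy $w_{k+1}=w_k+a_\lambda(k/\lambda)w_{k-1}$. Define the finite continued fraction
$$
\chi(t)=1+\cfrac{a_\lambda t}{1+\cfrac{a_\lambda(t-1/\lambda)}{1+\cdots}},
$$
with numerators $a_\lambda(t-j/\lambda)$ for $0\le j\le\lambda$. On $|t|\le2C_0+1$ they are bounded by $\epsilon_0=a_\lambda(2C_0+2)$. If $\epsilon_0\le1/4$, induction from the bottom shows that every tail is within $2\epsilon_0$ of one. For small $a$, therefore, $\chi$ is holomorphic on this disc and $\chi=1+\mathcal O(a)$ there. At $t=k/\lambda$ with $0\le k\le\lambda$, the fraction terminates and equals $w_{k+1}/w_k$.

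Multiplying (3) by $w_k$ shows that the functional $y^k\mapsto w_km_k$ annihilates
$$
h_G=y^{-1}\chi(\vartheta-1/\lambda)\phi-B(\vartheta)\phi+y\,(A/\chi)(\vartheta)\phi .
$$
By (16), $|h_G-h|\le Ca(1+y^2)\phi/y$, with $C$ independent of small $a$ and large $\lambda$. By (15), $h_G$ is positive on $\mathbb R\setminus\{0\}$ once $a$ is small enough. The argument following (15) then gives $K(G)\le\kappa\lambda$. Finally, $a\to0$ as $\sigma_{\mathscr D}\to\infty$. ∎

### Proof of Theorem 4

Write $Z=G/g=W/V$ and $Z_i=G_i/g$. The pair $(W,V)$ has the strictly convex rate function $H(w,x)=(w-1)^2/(2a)+I_V(x)$.

*Step 1: the tail of $Z$.* For $z\ge1$, the function $x\mapsto H(zx,x)$ has a unique critical point. It lies at $x=1/y$ with $1\le y\le z$, so the minimum is $I_G(z)$. The critical point equation is $w(w-1)=a\tau(y)$ with $w=z/y$, that is,
$$
z=\tfrac12y\big(1+\sqrt{1+4a\tau(y)}\big).
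$$
By existence and uniqueness of the critical point, this continuous map is a bijection of $[1,\infty)$, and hence is increasing. Differentiating the minimum gives
$$
zI_G'(z)=\tau(y). \tag{17}
$$
So $zI_G'(z)$ rises from $0$ to $\kappa_2$ and then falls to $0$, and $I_G(\infty)=I(\infty)$.

The quotient defining $\kappa_{\rm map}$ is an average of (17) with respect to $\log z$. Hence $\kappa_{\rm map}\le\kappa_2$, and $\kappa_{\rm map}(r)=z_rI_G'(z_r)$ while (17) is rising. Also $\kappa_{\rm map}(r)\to0$ as $z_r\to\infty$, because (17) is bounded and tends to zero.

Replacing a negative $w$ by $|w|$ lowers $H$. By convexity, the minimum of $H$ over $\{w\ge zx\}$ lies on the boundary. So the critical point above is the unique minimizer of $H$ on $\{|w|\ge z|x|\}$, and $\mathsf P(|Z|>z)=e^{-\lambda I_G(z)+o(\lambda)}$. It follows that
$$
\max_i|Z_i|\to z_r\quad\text{in probability}. \tag{18}
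$$

*Step 2: size of the pseudomoments.* Put $\Theta_t(z)=t\log z-I_G(z)$. For $0\le t<\kappa_2$, (17) shows that $\Theta_t$ has exactly one local maximum $z(t)$ on $[1,\infty)$. It corresponds to the root $y\in[1,2)$ of $\tau(y)=t$. Let $\mathbf p_t=(z(t)/y,1/y)$ and $\theta(t)=\Theta_t(z(t))$. Since $\theta'(t)=\log z(t)$, the function $\theta$ is strictly convex.

Suppose $k/\lambda\to t$. On $\{|x|\ge1/2\}$, the function $t\log^+|w/x|-H(w,x)$ has its unique maximum at $\mathbf p_t$. To see this, maximize $t\log|w|-(w-1)^2/(2a)$ and $-t\log|x|-I_V(x)$ separately, and note that $\theta(t)>0$ for $t>0$.

Varadhan's lemma [13] applies because $|Z|\le2|W|$ on this region. A small neighborhood of $\mathbf p_t$ contributes $e^{\lambda\theta(t)+o(\lambda)}$ to the $k$th moment, and the rest of the region contributes exponentially less in absolute value. By Theorem 2(i), $w_km_k$ is asymptotically equal to the contribution of that neighborhood.

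*Step 3: agreement.* Fix $\kappa<\kappa_{\rm map}(r)$. There are $1\le z_1<z_r<z'$ with $r-I_G(z_1)>\kappa\log(z'/z_1)$. For every $t\le\kappa$,
$$
\Theta_t(z')<t\log z'-r<\Theta_t(z_1).
$$
Hence the maximum of $\Theta_t$ on $[1,z']$ is attained only at $z(t)<z'$, and $t\log z'-r<\theta(t)$.

By Step 1, $\mathbf p_t$ is therefore also the unique maximizer of $t\log^+|w/x|-H$ on $\{|w|\le z'|x|\}$, where $|w/x|$ is read as $z'$ at the origin. The argument of Step 2 gives $\mathsf E[Z^k;|Z|\le z']\sim w_km_k$.

The variance of $M^{-1}\sum_iZ_i^k\mathbf 1_{\{|Z_i|\le z'\}}$, divided by its squared mean, is at most
$$
e^{\lambda(t\log z'-r-\theta(t))+o(\lambda)},
$$
which is exponentially small. These estimates hold along every sequence with $k/\lambda\to t\in[0,\kappa]$, so they are uniform in $k\le\kappa\lambda$. Chebyshev's inequality, a union bound over $k$, and (18) give $\mathsf P(K_M\ge\lfloor\kappa\lambda\rfloor)\to1$.

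*Step 4: disagreement.* If $\kappa_{\rm map}(r)=\kappa_2$, Theorem 2(ii) completes the proof, since even sample moments are nonnegative.

Otherwise take $t\in(\kappa_{\rm map}(r),\kappa_2)$ and even $k\sim t\lambda$. The maximum of $\Theta_t$ on $[1,z_r]$ is now at $z_r$, and
$$
\frac1\lambda\log\Big(\frac1M\sum_iZ_i^k\Big)\to t\log z_r-r\quad\text{in probability}.
$$
The lower bound comes from the largest term and (18). For the upper bound, truncate at $z'>z_r$, apply Markov's inequality, and let $z'\downarrow z_r$.

The pseudomoment has exponent $\theta(t)$. Being strictly convex, $\theta$ meets the line $t\log z_r-r$ at no more than two points. Agreement therefore fails, with probability tending to one, at values of $t$ arbitrarily close to $\kappa_{\rm map}(r)$ from above. ∎
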